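# Optimal Black-Box Data Valuation for Local Learning Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A buyer pays for a model trained on $N$ data points, and the payment is to be divided according to the Shapley value. For $K$-nearest neighbors ($K$NN) this can be done quickly, and the speed has been attributed to locality: each prediction depends on few training points. *Is locality by itself enough, and how much does it save?*

We answer this question for learners that can only be trained and scored as black boxes. The cost is the total size of all training sets plus the number of test operations. The error is the total amount misallocated over all $N$ points. Suppose that each prediction can be changed by at most $K$ single deletions, where $K\ge2$. We prove that the optimal cost is $N^{2-1/(2K)}$ up to logarithmic factors, for fixed $K$ and small fixed error. More precisely, the exponent is $2-1/c$, where $c\le 2K$ measures how many points must be present together for one of them to matter. Nearest neighbor rules have $c=1$. Hence every function of the $K$ nearest neighbors can be valued, against a whole test distribution, for the cost of polylogarithmically many training runs. The proof rests on an extension of the Bollobás–Thomason threshold inequality to non-monotone events.

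## 1 Introduction

The Shapley value (SV) is a standard way to share the revenue of a model among those who supplied its training data. Its definition involves retraining on every subset of the data. Jia et al. [1] found that, for unweighted $K$NN, all $N$ values for one test point can be computed exactly in $O(N\log N)$ time. They attributed this to the locality of $K$NN, and they asked for a general property of the utility that leads to efficient algorithms.

Fast algorithms have since been found for several weighted rules and losses [2, 3]. Each uses the formula by which the neighbors are combined, and each is run once per test point. They do not cover an arbitrary function of the neighbors, such as a language model that reads $K$ retrieved documents. Nor do they cover learners that are local for other reasons, such as multi-hop retrieval or a hard-margin support vector machine (SVM).

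We assume only locality. Call a training point *critical* for a prediction if deleting it changes the score of that prediction. Call a learner *$K$-local* if there are never more than $K$ critical points. The valuation algorithm is not told which points these are.

We measure accuracy by the *total error* $\sum_i|\hat s_i-s_i|$. A guarantee of $\epsilon$ per point says little when millions of points share one payment. For $K$NN and one test point, it can be met by paying nothing to all but $\max\{K,\lceil1/\epsilon\rceil\}$ points [1, Theorem 2].

**Table 1.** Optimal worst-case black-box cost of estimating all $N$ values, up to logarithmic factors, for fixed $K$, $h$ and small fixed total error.

| Class of learners | Cost |
|---|---|
| No assumption | at least $N^2$ |
| $K$-local, $K\ge2$ | $N^{2-1/(2K)}$ |
| Stable support of size $K$ | $N^{2-1/K}$ |
| $h$-hop retrieval, one neighbor per hop | $N^{2-1/h}$ |
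| Any function of the $K$ nearest neighbors | $N$ |

**Contribution 1: Data Valuation for Local Learners.** One algorithm attains all the upper bounds in Table 1. Its cost is $\tilde O(K^3\epsilon^{-2}N^{2-1/c})$, where $c\le2K$ is the *complementarity* defined in Section 2.3.

**C1.1 Subquadratic cost.** For fixed $K$ and $\epsilon$, every $K$-local learner can be valued at asymptotically lower cost than retraining along a single permutation.

**C1.2 Near-linear cost.** If adding data never makes an irrelevant point relevant, then $c=1$ and the cost is near-linear. The cost does not depend on the size of the test set.

**Contribution 2: A Matching Lower Bound.** No black-box algorithm has a better exponent. In particular, locality alone does not give near-linear valuation: already for $K=2$ the optimal cost is $N^{7/4}$. What distinguishes nearest neighbor rules is that their training points act as substitutes for one another.

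**Contribution 3: Extensions.** The method also handles sellers who own many points, payments to an analyst, and revenue that is a nonlinear function of the utility.

**Relationship with the Work of Jia et al.** The main algorithm of [1] is exact and specific to one rule. Ours is randomized and approximate, and it applies to all local learners. We do not use their recursion.

Section 2 sets up the problem. Sections 3 and 4 give the upper and lower bounds, and Section 5 the extensions. Sections 6 and 7 discuss limitations and related work. Deferred proofs are in the appendix.

## 2 Preliminaries

### 2.1 The SV and the Cost of Estimating It

Let $I=\{1,\dots,N\}$, $N\ge2$, index the training points. For a test point $q$ and $S\subseteq I$, let $\nu_q(S)\in[0,1]$ be the score at $q$ of the model trained on $S$. A randomized learner is valued with its seed fixed. The utility is $\nu(S)=\mathbb E_{q\sim\mathcal Q}\,\nu_q(S)$, where $\mathcal Q$ is a population or the uniform distribution on a test set.

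We write $S+i$ and $S-i$ for adding and deleting a point. A *$p$-random subset* contains each element independently with probability $p$. By Owen's formula [4], the SV of point $i$ is

$$
s_i=\int_0^1 g_i(p)\,dp,\qquad g_i(p)=\mathbb E\,[\nu(S+i)-\nu(S)],\tag{1}
$$

where $S$ is a $p$-random subset of $I-i$.

An algorithm reaches the learner through three operations:

- train a model on a set $S$, at cost $|S|+1$;
- draw a test point from $\mathcal Q$, at cost $1$;
- obtain the score of a trained model at a test point, at cost $1$.

A cost of $TN$ thus corresponds to about $T$ training runs on the full data. The notation $\tilde O$ hides powers of $\log(N/\epsilon)$.

### 2.2 The Quadratic Baseline

Permutation sampling trains on every prefix of a random ordering, so one permutation costs $\Theta(N^2)$. A direct leave-one-out pass costs the same.

Without an assumption on the learner, quadratic cost is unavoidable. For even $N$, take one test point and $\nu(S)=\mathbf 1[A\subseteq S]$, with a hidden set $A$ of size $N/2$. The values are $2/N$ on $A$ and $0$ elsewhere. There are $2^{\Omega(N)}$ such sets with pairwise symmetric differences above $N/4$, so total error $1/4$ requires $\Omega(N)$ bits of information. Each training run gives at most one bit, and it gives none unless $|S|\ge N/2$.

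### 2.3 Local Learners

A point $i\in S$ is *critical at $S$* for $q$ if $\nu_q(S-i)\ne\nu_q(S)$. The learner is *$K$-local* if there are at most $K$ critical points for every $q$ and $S$. Throughout, $1\le K\le N$.

**Definition.** A learner is *$(K,c)$-local* if there are sets $R_q(S)\subseteq S$ such that, for all $q$ and $S$:

- **(L1)** $R_q(S)$ contains every critical point, and $|R_q(S)|\le K$.
- **(L2)** For each $i\in R_q(S)$, at most $c-1$ points $j\in S-i$ have $i\notin R_q(S-j)$.

We call the members of $R_q(S)$ *relevant*, and we call $c$ the *complementarity*. The case $c=1$ is the substitutability condition of choice theory. The sets $R_q(S)$ are used only in the analysis.

A learner has a *stable support of size $K$* if there are sets $R_q(S)\subseteq S$ of size at most $K$ such that deleting a point outside $R_q(S)$ changes neither $R_q(S)$ nor $\nu_q(S)$.

**Proposition 1.**

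1. *Every $K$-local learner is $(K,2K)$-local.*
2. *Every learner with a stable support of size $K$ is $(K,K)$-local.*
3. *Every $1$-local learner is $(1,1)$-local.*

The proof is in Appendix A. The main examples are as follows.

**Nearest neighbor rules.** Suppose that each $q$ ranks the training points, and that $\nu_q(S)$ is any function of the first $\min\{K,|S|\}$ members of $S$. Take these members as $R_q(S)$. Each stays among the first $K$ when another point is deleted, so the learner is $(K,1)$-local. This covers every metric, weighting and bounded loss. It also covers any model fitted to the neighbors or prompted with them.

**Multi-hop retrieval.** In each of $h$ hops, the learner forms a query from $q$ and the points retrieved so far, and retrieves the $k$ nearest members of $S$. Its output depends only on $q$ and the retrieved points. These points form a stable support of size $hk$. A retrieved point stays retrieved unless it, or a point of an earlier hop, is deleted. The learner is therefore $(hk,(h-1)k+1)$-local.

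**Geometric learners.** The hard-margin SVM on separable data in $\mathbb R^d$ has a stable support of size $d+1$ [5]. So does interpolation in the Delaunay simplex containing $q$, for points in general position and with a default prediction outside the convex hull.

## 3 Valuing Data for Local Learners

### 3.1 The Algorithm

**Theorem 1.** *For every $(K,c)$-local learner and every $\epsilon\in(0,1]$, Algorithm 1 returns $\hat s$ with $\|\hat s-s\|_1\le\epsilon$ with probability at least $4/5$. Its cost is*

$$
O\!\left(\frac{K^3}{\epsilon^2}\,N^{2-1/c}\log^6\frac N\epsilon\right).
$$

*The computation outside the learner takes $\tilde O(K)$ arithmetic operations per unit of this cost.*

The algorithm splits the data into random parts and computes leave-one-out differences inside each part. It does so at every scale of part size. No training set depends on an observed score, so all models can be trained in parallel.

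> **Algorithm 1.** Valuation of a $(K,c)$-local learner.
>
> Set $L=\lceil\log_2(20N/\epsilon)\rceil$, $T=\lceil(120KL/\epsilon)^2N^{1-1/c}\rceil$ and $\hat s=0$.
>
> For each $r\in\{2^{-2},2^{-3},\dots,2^{-L-1}\}$, run $T$ independent rounds of the following steps.
>
> 1. Draw $p$ uniformly from $(2r,4r]$. Set $B=\lfloor1/p\rfloor$ and $m=\lceil rN\rceil$.
> 2. Form $B$ disjoint parts. Independently, each point joins any given part with probability $p$ and is left out with probability $1-Bp$.
> 3. For each nonempty part $P$, draw test points $q_1,\dots,q_m$. Obtain $\nu_{q_t}(P)$ and $\nu_{q_t}(P-i)$ for all $t$ and all $i\in P$, using Lemma 2 with $\eta=1/(20NLT)$.
> 4. For each part $P$ and each $i\in P$, set
> $$X_i=\frac{2r}{Bp}\cdot\frac1m\sum_{t=1}^m\big[\nu_{q_t}(P)-\nu_{q_t}(P-i)\big].$$
> Set $X_i=0$ for the points left out, and add $X/T$ to $\hat s$.

### 3.2 Analysis

The difficulty is that a point could owe its value to very rare coalitions, which sampling would miss. The first lemma limits this. It bounds the probability of an event at one sampling rate by the *square* of its probability at a lower rate.

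**Lemma 1.** *Let $\mathcal A$ be a family of subsets of a finite set. Suppose that each $S\in\mathcal A$ has at most $D$ elements $j$ with $S-j\notin\mathcal A$. Let $\mu(p)$ be the probability that a $p$-random subset lies in $\mathcal A$. Then, for $0<2r\le p\le1$,*

$$
\mu(p)\le\left(\frac p{r^2}\right)^{D}\mu(r)^2 .
$$

Equality holds for the family of all supersets of a fixed $D$-element set. For $D=0$ the family is monotone, and the lemma is the inequality behind the threshold theorem of Bollobás and Thomason [6].

The second lemma makes leave-one-out cheap, by deleting many points at once.

**Lemma 2.** *Consider a $K$-local learner, a set $P\subseteq I$ and $\eta\in(0,1)$. One can train $H=O(K\log^2N\log(N/\eta))$ models on random subsets of $P$ with the following property. For each fixed $q$, with probability at least $1-\eta$, a decoder recovers $\nu_q(P)$ and all $\nu_q(P-i)$, $i\in P$, exactly from the $H$ scores at $q$. It takes $O(H^2)$ operations and lists only the values that differ from $\nu_q(P)$.*

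The lemmas are proved in Appendices B and C.

*Proof of Theorem 1.*

**Cost.** A round has at most $\min\{B,N\}$ nonempty parts. The number of pairs of a part and one of its test points is therefore at most $BrN+N\le2N$. The parts are disjoint, so a round costs $O(NH)$. There are $LT$ rounds, and $\log(N/\eta)=O(\log(N/\epsilon))$. This gives the stated cost and, by Lemma 2, the operation count.

By a union bound, all recoveries are correct with probability at least $1-2NLT\eta=9/10$. From now on we analyze the estimator computed from the true scores.

**Mean.** Fix $r$, and write $\Delta_{q,i}(S)=\nu_q(S+i)-\nu_q(S)$. Given $p$, point $i$ joins some part with probability $Bp\ge1/2$. Given that it joins a part $P$, the set $P-i$ is a $p$-random subset of $I-i$. Hence $\mathbb E[X_i\mid p]=2r\,g_i(p)$, and

$$
\mathbb E X_i=\int_{2r}^{4r}g_i(p)\,dp.\tag{2}
$$

**Second moment.** Let $\mu_{q,i}(p)$ be the probability that a $p$-random subset of $I-i$ lies in

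$$
\mathcal A_{q,i}=\{S\subseteq I-i:\ i\in R_q(S+i)\}.
$$

By (L1), $|\Delta_{q,i}|\le\mathbf 1_{\mathcal A_{q,i}}$. Also, $p\,\mu_{q,i}(p)$ is the probability that $i$ is relevant in a $p$-random subset of $I$. Therefore

$$
\sum_i\mu_{q,i}(p)\le K/p\qquad\text{for all }p\in(0,1].\tag{3}
$$

With $p$ uniform on $(2r,4r]$ and $S$ a $p$-random subset of $I-i$, define

$$
a_i=\mathbb E_{p,S}\big[(\mathbb E_q\Delta_{q,i}(S))^2\big],\qquad b_i=\mathbb E_{p,q}\,\mu_{q,i}(p).
$$

Jensen's inequality gives $a_i\le b_i$. The $m$ test points are independent and $Bp\ge1/2$, so

$$
\mathbb E X_i^2\le8r^2\,(a_i+b_i/m).\tag{4}
$$

By (3), $\sum_ib_i\le K/(2r)$. The Cauchy–Schwarz inequality and $m\ge rN$ now give

$$
\sqrt8\,r\sum_i\sqrt{b_i/m}\le2\sqrt K,\qquad \sqrt8\,r\sum_i\sqrt{a_i}\le2\sqrt{KNr}.\tag{5}
$$

The second bound is good for small $r$. For large $r$ we use complementarity. By (L2), each $\mathcal A_{q,i}$ satisfies Lemma 1 with $D=c-1$. Thus $\mu_{q,i}(p)\le(4/r)^{c-1}\mu_{q,i}(r)^2$ for all $p\in(2r,4r]$. By Minkowski's inequality,

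$$
\sqrt{a_i}\le\mathbb E_q\sqrt{\mathbb E_p\,\mu_{q,i}(p)}\le(4/r)^{(c-1)/2}\,\mathbb E_q\,\mu_{q,i}(r).
$$

Summing over $i$ and applying (3) at rate $r$,

$$
\sqrt8\,r\sum_i\sqrt{a_i}\le\sqrt8\,K\,(4/r)^{(c-1)/2}.\tag{6}
$$

Use (6) if $r\ge4N^{-1/c}$, and the second bound of (5) otherwise. In both cases $\sqrt8\,r\sum_i\sqrt{a_i}\le4KN^{(1-1/c)/2}$. Together with (4) and the first bound of (5), this yields, at every scale $r$,

$$
\sum_i\sqrt{\mathbb E X_i^2}\le6K\,N^{(1-1/c)/2}.\tag{7}
$$

**Total error.** The intervals $(2r,4r]$ partition $(2^{-L},1]$, and $|g_i|\le1$. An average of $T$ independent copies of $X_i$ has mean absolute deviation at most $\sqrt{\mathbb EX_i^2/T}$. Hence (1), (2) and (7) give

$$
\mathbb E\|\hat s-s\|_1\le N2^{-L}+6KL\sqrt{N^{1-1/c}/T}\le\frac\epsilon{20}+\frac\epsilon{20}.
$$

By Markov's inequality, the error exceeds $\epsilon$ with probability at most $1/10$. Adding the probability of a failed recovery completes the proof. ∎

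## 4 A Matching Lower Bound

**Theorem 2.** *Fix $c\ge1$, put $\epsilon_c=(c-1)!/(50c^c)$, and let $N$ be sufficiently large in terms of $c$. Let $\mathcal C$ be either of the following classes:*

1. *the $c$-hop retrieval rules with one neighbor per hop;*
2. *the $(\max\{2,\lceil c/2\rceil\},c)$-local learners.*

*Suppose that a randomized, possibly adaptive algorithm has total error at most $\epsilon_c$ with probability at least $2/3$ on every learner in $\mathcal C$. Then its expected cost on some learner in $\mathcal C$ is at least $N^{2-1/c}/11$. This holds even with one test point and scores in $\{0,1\}$.*

In the hard instance, most points are records. Half of the records are worthless. Each of the others has value $\Omega(1/N)$, but it is used only when $c-1$ particular points select its hidden address. There are about $N^{1-1/c}$ addresses, and one training run tests only one of them. A typical record must therefore appear in $\Omega(N^{1-1/c})$ training sets. Appendix D gives the proof.

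**Corollary 1.** *Fix $K$ and $c$, and a total error that is sufficiently small in terms of them. Up to logarithmic factors, the optimal worst-case cost is:*

1. *$N^{2-1/\min\{c,2K\}}$ for $(K,c)$-local learners with $K\ge2$;*
2. *$N^{2-1/(2K)}$ for $K$-local learners with $K\ge2$;*
3. *$N^{2-1/K}$ for stable supports of size $K$, and for $K$-hop retrieval with one neighbor per hop;*
4. *$N$ for nearest neighbor rules, and for $1$-local learners.*

*Proof.* The upper bounds follow from Theorem 1 and Section 2.3. For the lower bounds in items 1 and 2, use the second class of Theorem 2 with parameters $\min\{c,2K\}$ and $2K$. For items 3 and 4, use the first class with $K$ hops and with one hop. ∎

For $c=1$ the factor $\epsilon^{-2}$ is optimal as well. Let the test points be the elements of $I$, and let $\nu_q(S)=\mathbf 1[q\in S]$. This learner is $(1,1)$-local and has $s_i=\mathcal Q(i)$. Learning an unknown distribution on $N$ points to $\ell_1$ error $\epsilon$ takes $\Omega(N/\epsilon^2)$ samples [7].

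## 5 Extensions

**Sellers with Many Points.** Let $M$ sellers own the $N$ points, and run Algorithm 1 with the sellers as players. The parts of a round still contain at most $N$ points in total. If the game among the sellers is $(K,c)$-local, the cost is therefore $\tilde O(K^3\epsilon^{-2}M^{1-1/c}N)$.

For a nearest neighbor rule, let $R_q(S)$ be the owners of the $K$ nearest points. An owner stays in this set when another seller leaves, so $c=1$. The cost is near-linear however the points are divided among the sellers.

**Paying an Analyst.** Suppose that $\nu(\emptyset)=0$. In the composite game of [1], a coalition earns its utility only if it contains an analyst. The analyst is present in a $p$-random coalition with probability $p$, so by (1) point $i$ receives $\int_0^1p\,g_i(p)\,dp$. Multiplying $X_i$ by $p$ estimates this integral and does not increase the second moment. Theorem 1 thus holds for these values too. The analyst receives the remainder of $\nu(I)$.

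**Nonlinear Revenue.** Jia et al. convert utility into money by an affine map. A nonlinear price $F(\nu(S))$ is not additive over test points, so its SV is not an average of values for single test points. Our estimator still applies.

**Theorem 3.** *Let $F:[0,1]\to\mathbb R$ satisfy $|F'|\le1$ and $|F''|\le1$. For a $(K,c)$-local learner, the SVs of $F\circ\nu$ can be estimated to total error $\epsilon$, with probability at least $2/3$, at cost $\tilde O(K^5\epsilon^{-4}N^{2-1/c})$.*

The proof is in Appendix E.

## 6 Discussion

**From Cost to Running Time.** If training takes near-linear time and scoring takes polylogarithmic time, Theorem 1 also bounds the running time, up to a factor $\tilde O(K)$. For example, planar Delaunay interpolation can be valued in time $\tilde O(N^{5/3}/\epsilon^2)$ under any bounded loss that is cheap to evaluate. In high dimension, the time of a neighbor search must be charged for each score. Theorem 2 concerns black-box access, and inspecting a particular learner may allow faster algorithms.

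**Limitations.** We require exact locality on every subset. Kernel ridge regression, greedy trees and neural networks trained end to end do not in general satisfy this with a small $K$. The constants and logarithmic factors are large, and we report no experiments. We have not determined the optimal dependence on $K$, or on $\epsilon$ when $c\ge2$.

## 7 Related Work

Jia et al. [1] gave exact algorithms for unweighted $K$NN, and bounds of order $N^K$ and $M^K$ for weighted rules and for sellers. Wang, Mittal and Jia [2] treated hard labels with discretized weights in quadratic time. Lyu and Peng [3] obtained near-linear time per test point for several weighted rules. For an arbitrary utility of the neighbors, they still list $O(N^K)$ as the best exact bound. Karlaš et al. [8] studied $K$NN after relational pipelines. Where they apply, these algorithms give higher precision than ours.

The closest general study of locality is by Yang et al. [9]. They fix a support set for each test point from the model trained on all the data, and value the game restricted to that set. This gives the true SV when points outside the set never matter. Our relevant sets change with the coalition, as nearest neighbors do, and we estimate the SV of the original game.

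Several ingredients of Algorithm 1 have precedents. Stratification by coalition size appears in Maleki et al. [10]. Ghorbani, Kim and Zou [11] favor small training sets to reduce the cost for stable learners. Sparse recovery is used in [12, 13] under the assumption that the value vector is approximately sparse. Here the value vector can be dense, and only the leave-one-out vector of a single prediction is sparse.

$K$-locality is a one-sided form of low sensitivity for Boolean functions. The deletion bound (9) below adapts the downward-walk argument of Gopalan et al. [14, Lemma 16], who also use majority votes over random deletions. Identifying an item by testing the bits of its index is standard in group testing [15]. Our use of Lemma 1 parallels Simon's theorem [16] that a function of sensitivity $s$ depends on at most $s4^s$ variables. That theorem bounds insertions as well as deletions, so it does not apply even to $1$NN. The hard instance draws on address functions, which Wegener [17] used to show that Simon's bound is nearly tight. To our knowledge, Lemma 1 for $D>0$ and Theorems 1–3 are new.

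## 8 Conclusion

Locality alone makes black-box data valuation subquadratic, and complementarity determines the optimal exponent. The cost is near-linear when training points are substitutes, which is the case for every nearest neighbor rule. It remains open whether a comparable classification holds for learners that are only approximately local.

## Appendix A. Proof of Proposition 1

Fix $q$ and write $f=\nu_q$.

**Part 1.** Let $R_q(S)$ be the set of critical points, and let $i\in R_q(S)$. If $j\in S-i$ is critical neither at $S$ nor at $S-i$, then

$$
f(S-j)=f(S)\ne f(S-i)=f(S-i-j).
$$

So $i$ is critical at $S-j$. At most $(K-1)+K$ points $j$ are excluded, which gives (L2) with $c=2K$.

**Part 2.** The support contains all critical points. A member $i$ can leave it only when one of the at most $K-1$ other members is deleted.

**Part 3.** Say that $a\in U$ *dictates* $U$ if $f(S)=f(U)$ whenever $a\in S\subseteq U$. If a set has a dictator and a critical point, the two coincide. We show by induction on $|U|$ that every nonempty $U$ has a dictator. This is clear for singletons.

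Suppose that $U$ has none, and call $S\subseteq U$ *bad* if $f(S)\ne f(U)$. Every point of $U$ lies in a bad set, and $U$ is not bad. Hence there are at least two maximal bad sets. By $1$-locality at most one has size $|U|-1$, so some maximal bad set $A$ has $|A|\le|U|-2$.

For each $x\in U\setminus A$, the set $A+x$ is a proper subset of $U$, it is not bad, and $x$ is critical at it. By induction $x$ dictates $A+x$. Thus no subset of $A+x$ that contains $x$ is bad.

Now pick $x\in U\setminus A$, a bad set $A'\ni x$, and a dictator $b$ of $A'$. Both $\{b\}$ and $\{b,x\}$ are bad. The first is impossible if $b\notin A$, and the second is impossible if $b\in A$. This contradiction completes the induction.

Rank $I$ by repeatedly removing a dictator. For nonempty $S$, the score $f(S)$ then depends only on the first member of $S$. The learner is thus a nearest neighbor rule with $K=1$. ∎

## Appendix B. Proof of Lemma 1

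We may assume that $\mathcal A$ is nonempty, so that $\mu>0$ on $(0,1)$. For $p\in(0,1)$ and a $p$-random subset $S$, put

$$
U=\sum_j\Pr[S+j\in\mathcal A,\ S-j\notin\mathcal A],\qquad
W=\sum_j\Pr[S+j\notin\mathcal A,\ S-j\in\mathcal A].
$$

The probability of $\mathcal A$ is multilinear in the inclusion probabilities, so $\mu'=U-W$. The $j$th event in $U$ is independent of whether $j\in S$. The hypothesis therefore gives

$$
pU=\sum_j\Pr[j\in S,\ S\in\mathcal A,\ S-j\notin\mathcal A]\le D\mu.\tag{8}
$$

Let $\varphi(p)=\mu(p)/p^D$. By (8), $p\mu'\le D\mu$, so $\varphi$ is nonincreasing.

We next use the subadditivity of entropy [18, Theorem 4.10]. For a nonnegative function $Y$ of independent variables, it states that $\operatorname{Ent}(Y)\le\sum_j\mathbb E\operatorname{Ent}_j(Y)$. Here $\operatorname{Ent}(Y)=\mathbb E[Y\ln Y]-\mathbb EY\ln\mathbb EY$, and $\operatorname{Ent}_j$ is taken over the $j$th variable with the others fixed.

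Take $Y=\mathbf 1[S\in\mathcal A]$. Then $\operatorname{Ent}_j(Y)$ equals $p\ln(1/p)$ on the $j$th event in $U$. It equals $(1-p)\ln\frac1{1-p}\le p$ on the $j$th event in $W$, and it is zero otherwise. Hence

$$
\mu\ln(1/\mu)\le pU\ln(1/p)+pW.
$$

Combining this with (8),

$$
p\mu'=pU-pW\le pU\big(1+\ln(1/p)\big)+\mu\ln\mu\le\mu\,(D+\ln\varphi).
$$

This says that $p(\ln\varphi)'\le\ln\varphi$, so $(\ln\varphi(p))/p$ is nonincreasing. For $2r\le p<1$, the two monotonicity statements give

$$
\varphi(p)\le\varphi(2r)\le\varphi(r)^2,
$$

which is the claim. The case $p=1$ follows by continuity in $p$ and $r$. ∎

## Appendix C. Proof of Lemma 2

Fix $q$ and write $f=\nu_q$.

**Random deletions.** Let $V\subseteq S$, and let $Z$ be a $\rho$-random subset of $V$ with $\rho\le1/2$. We claim that

$$
\Pr[f(S\setminus Z)\ne f(S)]\le2K\rho.\tag{9}
$$

Delete each $j\in V$ at an independent uniform time in $[0,1]$, and let $S_t$ be the set remaining at time $t$. The deletion of $j$ occurs before time $\rho$ and changes $f$ with probability

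$$
\int_0^\rho\Pr[j\text{ is critical at }S_t+j]\,dt=\int_0^\rho\frac{\Pr[j\in S_t\text{ and }j\text{ is critical at }S_t]}{1-t}\,dt.
$$

The sum over $j$ is at most $\int_0^\rho K/(1-t)\,dt\le2K\rho$. This proves (9).

**The models.** Write the indices with $\ell=\lceil\log_2(N+1)\rceil$ bits. Set

$$
\rho=\frac1{16K\ell},\qquad G=\left\lceil\frac4\rho\ln\frac{2N}\eta\right\rceil,
$$

so that the bound in (9) is $1/(8\ell)$. Draw independent $\rho$-random subsets $Z_1,\dots,Z_G$ of $P$. Let $Z_g^b$ consist of the members of $Z_g$ whose $b$th bit is $1$. Train on $P$, on each $P\setminus Z_g$, and on each $P\setminus Z_g^b$. This gives $H=1+G(\ell+1)$ models.

**The decoder.** Trial $g$ *proposes* the index whose $b$th bit is $\mathbf 1[f(P\setminus Z_g^b)\ne f(P)]$. For every $j\in Z_g$, it also casts the *vote* $f(P\setminus Z_g)$ for $j$. For each proposed $j\in P$, the decoder reports as $f(P-j)$ the value that has a strict majority of the votes for $j$, if there is one. In every other case it takes $f(P-j)=f(P)$. At most $G$ indices are proposed, so this needs $O(G\ell+G^2)$ operations.

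**Every critical point is proposed.** Let $i$ be critical at $P$, and condition on $i\in Z_g$. If the $b$th bit of $i$ is $0$, apply (9) at $P$. If it is $1$, apply (9) at $P-i$, where the score differs from $f(P)$. In either case the proposed bit is wrong with probability at most $1/(8\ell)$. Each trial therefore proposes $i$ with probability at least $7\rho/8$. All trials miss $i$ with probability at most $e^{-7\rho G/8}\le\eta/(2N)$.

**Every majority is correct.** Fix $j\in P$. By (9) at $P-j$, a trial casts the correct vote $f(P-j)$ with probability at least $7\rho/8$, and a wrong vote with probability at most $\rho/8$. Let $Y$ be the number of wrong votes minus the number of correct votes. Then

$$
\Pr[Y\ge0]\le\mathbb E\,2^Y\le\left(1+\frac\rho8-\frac{7\rho}{16}\right)^G\le e^{-5\rho G/16}\le\frac\eta{2N}.
$$

A union bound over these at most $2N$ events completes the proof. ∎

## Appendix D. Proof of Theorem 2

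Put $D=c-1$ and $n=\lceil N^{1/c}\rceil$. Divide $I$ into blocks $V_1,\dots,V_D$ of $n$ *keys* each, and $M=N-Dn$ *records*. An *address* is an element of $V_1\times\dots\times V_D$. There is one address when $D=0$. Each record $j$ has a hidden label $a_j$, which is an address or the symbol $\bot$.

A *selector* maps each set of keys to an address or to one of the constants $0$ and $1$. We require that a set with exactly one key from each block be mapped to the address formed by those keys. The utility is defined as follows.

- If the keys in $S$ select a constant, then $\nu(S)$ is that constant.
- If they select an address $a$, then $\nu(S)=1$ when some record $j\in S$ has $a_j=a$, and $\nu(S)=0$ otherwise.

We first prove the lower bound for an arbitrary selector. We then choose one selector for each class.

### D.1 The Lower Bound

Choose the labels independently. Each $a_j$ is $\bot$ with probability $1/2$ and is a uniform address otherwise. Let $Q$ be the expected cost of the algorithm under this distribution.

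**Values of the records.** If $a_j=\bot$, then $s_j=0$. Otherwise call $j$ *active*, and call it *light* if, in addition, fewer than $n$ other records share its address.

The marginal contribution of an active record is never negative. It equals $1$ when the keys present are exactly those of $a_j$ and no other record with that address is present. For a light record this requires $D$ points to be present and at most $c(n-1)$ points to be absent. By (1),

$$
s_j\ge\int_0^1p^{c-1}(1-p)^{cn-c}\,dp=\frac{(c-1)!\,(cn-c)!}{(cn)!}\ge\theta:=\frac{(c-1)!}{(cn)^c}.
$$

The number of other records at the address of an active record is binomial with mean at most $M/(2n^D)\le n/2$. By Chebyshev's inequality it reaches $n$ with probability at most $2/n$. So in expectation at most $M/n$ records are active but not light.

**Accurate values identify the active records.** Guess that $j$ is active exactly when $\hat s_j\ge\theta/2$, and let $W$ be the number of wrong guesses. A wrong guess on an inactive or light record contributes at least $\theta/2$ to the total error. The algorithm fails with probability at most $1/3$. Therefore, for large $N$,

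$$
\mathbb EW\le\frac M3+\frac{2\epsilon_c}\theta+\frac Mn=\frac M3+\frac{n^c}{25}+\frac Mn\le\frac{2M}5,\tag{10}
$$

since $n^c/M\to1$.

**Identifying them is expensive.** Let $t_j$ be the number of training runs that include record $j$, so that $\sum_j\mathbb Et_j\le Q$. Couple two executions that share their random coins and all labels except $a_j$. In the first, $a_j=\bot$. In the second, $a_j$ is an independent uniform address $a$.

The executions agree unless the first trains on a set that contains $j$ and selects $a$. The first execution is independent of $a$, and each set selects at most one address. They therefore differ with probability at most

$$
\frac{\mathbb E[t_j\mid a_j=\bot]}{n^D}\le\frac{2\,\mathbb Et_j}{n^D}.
$$

When they agree, one of them guesses wrongly about $j$. So the guess for $j$ is wrong with probability at least $1/2-\mathbb Et_j/n^D$. Summing over $j$ gives $\mathbb EW\ge M/2-Q/n^D$. With (10), for large $N$,

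$$
Q\ge\frac{Mn^D}{10}\ge\frac{N^{2-1/c}}{11}.
$$

### D.2 A Selector for Multi-Hop Retrieval

Order each block. Select the address formed by the first key present in each block, and select $0$ if some block has no key present.

This utility is computed in $c$ hops with one neighbor each. Hop $t\le D$ uses a query that ranks $V_t$ first, in its order. The last hop uses a query that depends on the retrieved address and ranks the records with that address first. The score is $1$ exactly when the hops return one key from each block and then a matching record.

Any finite family of rankings comes from a metric on the queries and points: choose all distances in $[1,2]$, so that the triangle inequality holds automatically. This proves the theorem for the first class.

### D.3 A Selector with Few Critical Points

Call $\alpha=\lfloor D/2\rfloor$ of the blocks *positive*, and the other $\lceil D/2\rceil$ blocks *negative*. Apply the first rule that fits.

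1. If some block has two or more keys in $S$, select $0$.
2. If some positive block has no key in $S$, select $0$.
3. If some negative block has no key in $S$, select $1$.
4. Otherwise select the address formed by the keys in $S$.

Define the relevant set as follows.

| Situation | $R(S)$ |
|---|---|
| Rule 1, with two keys in one block and at most one in every other | those two keys |
| Rule 1 otherwise, or rule 2 | empty |
| Rule 3 | the positive keys of $S$ |
| Rule 4 and $\nu(S)=1$ | the positive keys of $S$, and the matching record if it is unique |
| Rule 4 and $\nu(S)=0$ | the negative keys of $S$ |

**(L1).** We have $|R(S)|\le\max\{2,\alpha+1\}=\max\{2,\lceil c/2\rceil\}$. Now delete a point outside $R(S)$.

- Under rules 1–3, the same rule still applies.
- Under rule 4 with $\nu(S)=1$, deleting a negative key leads to rule 3, and deleting a record leaves a matching record. The score stays $1$.
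- Under rule 4 with $\nu(S)=0$, deleting a positive key leads to rule 2, and deleting a record creates no match. The score stays $0$.

So $R(S)$ contains every critical point.

**(L2).** We count the deletions of other points that can remove a member from $R(S)$.

- A key that is relevant under rule 1 leaves only if the other key of its block is deleted. This case requires $D\ge1$.
- A positive key that is relevant under rule 3 or 4 leaves only if another positive key, or the unique matching record, is deleted. That is at most $\alpha$ deletions.
- A record or negative key that is relevant under rule 4 leaves only if one of the $D$ keys in $S$ is deleted.

Each count is at most $D=c-1$. The utility therefore lies in the second class for every choice of labels. ∎

## Appendix E. Proof of Theorem 3

Write $F(u)-F(v)=(u-v)\,\Gamma(u,v)$, where $\Gamma(u,v)=\int_0^1F'(v+t(u-v))\,dt$. Then $|\Gamma|\le1$, and $\Gamma$ is $1$-Lipschitz in the maximum norm.

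First consider an ideal algorithm that multiplies $X_i$ by $\Gamma(\nu(P),\nu(P-i))$. This factor does not depend on the sampled test points. Hence (2) holds for the game $F\circ\nu$, and the second moments do not increase. The marginal contributions of $F\circ\nu$ lie in $[-1,1]$. The proof of Theorem 1 therefore applies with any $m\ge rN$, provided that $\eta$ is set to one tenth of the reciprocal of an upper bound on the number of recoveries. With probability at least $4/5$, all recoveries are correct and the total error is at most $\epsilon$.

The actual algorithm evaluates $\Gamma$ at the empirical means of the scores over the $m$ test points. Put $\lambda=\epsilon/(KL)$, and increase $m$ by $O(\lambda^{-2}\log(N/\epsilon))$. There are at most $2NLT$ empirical means. By Hoeffding's inequality and a union bound, all of them are within $\lambda$ of their expectations with probability at least $9/10$.

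In each round, $K$-locality gives

$$
\sum_i|X_i|\le\frac{2r}{Bp}\,BK\le K.
$$

On these events, the actual and ideal outputs differ by at most $\lambda KL=\epsilon$ in $\ell_1$. The total error is thus at most $2\epsilon$ with probability at least $7/10$. A round has at most $N$ nonempty parts, so the cost grows by a factor $\tilde O(K^2/\epsilon^2)$. Replacing $\epsilon$ by $\epsilon/2$ completes the proof. ∎
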